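\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Classification of Well-Posed Deep Equilibrium Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep equilibrium model defines a function only if its fixed point is unique. Monotone operators, $\ell_\infty$ contractions and subhomogeneous operators each give a sufficient condition, but it has not been known what other conditions are possible. We determine all uniqueness conditions that are convex, ignore the order of the neurons and the unit of measurement, and are preserved when two networks run side by side. The maximal ones form an explicit three-parameter family, with two triangular limiting families. The three theories above are points in this family. For the layer $\sigma(Wz+b)$, with any nonconstant nondecreasing Lipschitz activation, we prove that a convex, permutation-invariant weight constraint closed under direct sums guarantees uniqueness exactly when it imposes an $\ell_p$ logarithmic norm bound, with one $p$ for all widths. Uniqueness alone therefore forces global convergence. Finally, we show that subhomogeneous activations do not allow arbitrary weights, contrary to a published claim, and we find all the maximal weight cones that they do allow.
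\end{abstract}

\section{Introduction}

A Deep Equilibrium (DEQ) model \cite{bai} computes its features by solving a fixed-point equation. If the equation has several solutions, the output depends on the solver and on its starting point. The usual remedy is to train inside a set of layers for which uniqueness is guaranteed.

Three such sets are widely used, and they come from different parts of mathematics. Monotone operator DEQs bound the symmetric part of the weight matrix \cite{winston}. Non-Euclidean contraction theory bounds its rows \cite{elghaoui,jafarpour}. Nonlinear Perron--Frobenius theory \cite{lemmens} uses positivity and a growth condition in place of a norm bound \cite{gabor,sittoni}. In the last direction, Sittoni and Tudisco \cite{sittoni} introduced subhomogeneous DEQs with the aim of removing all restrictions on the weights. Behind all these works is one question: \emph{what are the weakest constraints that make a DEQ well-posed?}

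In this work we answer the question for all constraints that share the following features with the three above. They are convex, so that one can project onto them and average trained models. They do not depend on how the neurons are numbered, or on the common unit in which the states are measured. They are defined at every width, and two admissible networks placed side by side are admissible. We call a set of layers with these properties an \emph{architecture}. The definition mentions no norm, metric or order-preservation property.

Our main result, Theorem~\ref{thm:main}, lists the maximal well-posed architectures. Apart from two triangular limiting families, they are indexed by an exponent $p\in[1,\infty]$, a weight $\theta\in\R$ and a degree $c\in[0,1]$. Monotone operators, $\ell_\infty$ contractions and strongly subhomogeneous operators sit at $(2,0,0)$, $(\infty,0,0)$ and $(\infty,1,1)$. Other points give well-posed DEQs that none of these theories covers.

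We then turn to constraints on the weights for a fixed activation. For the layer $\sigma(Wz+b)$, the only maximal constraints are the $\ell_p$ logarithmic norm bounds (Theorem~\ref{thm:weights}). For the layer $\sigma(Wz)+y$ of \cite{sittoni}, the same holds as soon as both excitatory and inhibitory connections are allowed (Theorem~\ref{thm:signed}). Subhomogeneity of the activation adds exactly two further maximal cones of weights (Theorem~\ref{thm:cones}).

\section{Related work}

Well-posedness results for DEQs mostly start from a chosen metric and derive a condition under which the model is contractive or monotone in it. Weighted Euclidean norms are used in \cite{winston,revay,gokhale}, weighted $\ell_\infty$ and general norms in \cite{elghaoui,jafarpour,davydov}, and the Thompson metric in \cite{sittoni}. In particular, the sufficiency of logarithmic norm bounds is known \cite{jafarpour,davydov}. Our contribution there is their necessity. The uniqueness theorem of \cite{sittoni} needs a stronger hypothesis than the one under which it is stated and has been quoted \cite{bourgerie,borisevich}; see Example~\ref{ex:counter}. For a single network, uniqueness is governed by the signs of principal minors \cite{gale,sandberg}, and it implies no form of stability.

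Several converse theorems are related in spirit. Bessaga \cite{bessaga} constructs an abstract contraction metric for one map. Converse passivity theorems \cite{khong} test a system against all passive systems, so the Euclidean structure is assumed from the start. Convex sets of matrices closed under inversion are studied in \cite{cohen}. Characterizations of the $\ell_p$ norms \cite{bohnenblust,aubrun} start from a norm, whereas we must produce one. Our use of long words is akin to the tensor power argument of \cite{aubrun}. To our knowledge, neither the nonlinear classification nor its matrix case was known.

Our duality step, Lemma~\ref{lem:duality}, is a variant of the local-to-global positivity theorems for vectors of Laurent polynomials \cite{emt}. We prove the version we need from two classical ideas: finite exchangeability \cite{diaconis} and the binomial equations of an exponential family \cite{geiger}. The substitution behind Example~\ref{ex:hybrid} is familiar from sublinear elliptic equations \cite{brezis}.

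\section{Architectures and generalized subhomogeneous operators}

Inequalities, absolute values and quotients of vectors are entrywise. We write $\R^n_+$ and $\R^n_{++}$ for the closed and open positive orthants, and $Z=\Diag(z)$. A \emph{layer} of width $n$ is a $C^1$ map $F:\R^n_{++}\to\R^n_+$. Following \cite{sittoni}, the input enters through a positive injection $y$.

\begin{definition}[Well-posed map]\label{def:wp}
A continuous map $F:\R^n_{++}\to\R^n_+$ is \emph{well-posed} if
\begin{equation}\label{eq:deq}
z=\kappa F(z)+y
\end{equation}
has at most one solution for every $y>0$ and every $\kappa\in[0,1)$. A set of maps is well-posed if all its members are.
\end{definition}

The definition concerns only uniqueness. For bounded $F$, existence follows from Brouwer's theorem. Leaving out $\kappa=1$ makes the maximal classes closed, and it only weakens the requirement: if a convex set contains $0$ and its members have at most one equilibrium for $\kappa=1$, then it is well-posed.

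\begin{definition}[Architecture]
An \emph{architecture} is a set of layers that contains the zero map of every width and is closed under
\begin{itemize}
\item[(A1)] convex combinations of layers of equal width;
\item[(A2)] relabelling, $F\mapsto P^\top F(P\,\cdot)$, for permutation matrices $P$;
\item[(A3)] direct sums, $(F\oplus G)(z,z')=(F(z),G(z'))$;
\item[(A4)] change of units, $F\mapsto sF(\cdot/s)$, for $s>0$.
\end{itemize}
\end{definition}

Any set of layers generates an architecture. Classifying well-posed architectures thus also tells us which layers can be combined freely by these operations without losing uniqueness.

Recall the logarithmic norm $\nu_p(A)=\lim_{\eta\downarrow0}(\|I+\eta A\|_p-1)/\eta$; see \cite{soderlind}. It is given by
\begin{equation}\label{eq:lognorm}
\nu_p(A)=\sup_{u_1,\dots,u_n\neq0}\frac{\sum_i|u_i|^p\,(Au)_i/u_i}{\sum_i|u_i|^p}\quad(1\le p<\infty),\qquad
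\nu_\infty(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\Big).
\end{equation}
It is sublinear, bounds the real parts of the eigenvalues, and does not increase on passing to a principal submatrix. On a direct sum it equals the larger of the two values.

\begin{definition}[$(p,\theta,c)$-subhomogeneous operator]
For $c\in[0,1]$ put $D_cF(z)=F'(z)-c\Diag(F(z)/z)$. For $p\in[1,\infty]$ and $\theta\in\R$, let $\mathcal S(p,\theta,c)$ be the set of layers such that
\[
\nu_p\big(Z^{-\theta}\,D_cF(z)\,Z^{\theta}\big)\le 1-c\qquad\text{for all }z>0.
\]
For each sign, let $\mathcal T_\pm(c)$ be the set of layers such that $D_cF(z)_{ii}\le1-c$ for all $z$ and $i$, and $\partial_jF_i(z)=0$ whenever $j\neq i$ and $\pm(z_i-z_j)\ge0$.
\end{definition}

In $\mathcal T_+(c)$ a neuron responds only to itself and to neurons with a larger state. The Jacobian is therefore triangular, in an order that depends on $z$. Table~\ref{tab:classes} spells out some of the other classes.

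\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
$(p,\theta,c)$ & Condition & Theory\\
\midrule
$(2,0,0)$ & $\tfrac12(F'+F'^\top)\preceq I$ & monotone operators\\
$(\infty,0,0)$ & $\partial_iF_i+\sum_{j\ne i}|\partial_jF_i|\le1$ & $\ell_\infty$ contraction\\
$(\infty,1,1)$ & $z_i\partial_iF_i+\sum_{j\ne i}z_j|\partial_jF_i|\le F_i$ & nonlinear Perron--Frobenius\\
$(2,0,1)$ & $\tfrac12(F'+F'^\top)\preceq\Diag(F/z)$ & Example~\ref{ex:hybrid}\\
\bottomrule
\end{tabular}
\caption{Four of the maximal well-posed architectures.}\label{tab:classes}
\end{table}

In \cite{sittoni}, a layer is called $\mu$-subhomogeneous if $|F'(z)z|\le\mu F(z)$, and strongly $\mu$-subhomogeneous if $|F'(z)|\,z\le\mu F(z)$. For $\mu\le1$, the strong condition places $F$ in $\mathcal S(\infty,1,1)$. The weak condition does not give uniqueness.

\begin{example}\label{ex:counter}
Let $F(z)=\tanh(Wz)+2\cdot\one$ with $W=\big(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\big)$. Since $\cosh^2h\ge2|h|$ and $F\geq\one$, we have $|F'(z)z|\le\frac12F(z)$. Yet $(2+s,2-s)$ is a fixed point for each of the three roots of $s=\tanh 2s$. The three fixed points persist with the shift $1.2$ in place of $2$, and with any constant positive injection. This contradicts Theorem~3.7 of \cite{sittoni} as stated. The proof given there estimates $|F'(z)|\,z$, so it applies to strongly subhomogeneous operators.
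\end{example}

\subsection{Main result: all well-posed architectures}

All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
An architecture is well-posed if and only if it is contained in one of the classes
\[
\mathcal S(p,\theta,c),\qquad \mathcal T_+(c),\qquad\mathcal T_-(c),\qquad\quad p\in[1,\infty],\ \ \theta\in\R,\ \ c\in[0,1].
\]
Each of these classes is an architecture, and none contains another. They are therefore exactly the maximal well-posed architectures.
\end{theorem}

The substance is necessity, with one set of parameters for all layers and widths. The argument has two steps. First, (A1)--(A3) let us glue copies of admissible layers along neurons that carry the same state $z_i$ and the same perturbation $u_i$. Uniqueness forbids any gluing that amplifies the perturbation at every neuron while leaving room for a positive injection. Second, we show by duality that the only obstruction to such a gluing is a weight on the pairs $(z_i,u_i)$. Since $z$ and $u$ can be rescaled, this weight is a monomial $|z_i^{-\theta}u_i|^p$ or a limit of monomials. The number $c$ is the multiplier of the constraint $y>0$.

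Although well-posedness says nothing about dynamics, the classification shows that it has dynamical consequences.

\begin{theorem}\label{thm:conv}
Let $F$ belong to one of the classes in Theorem~\ref{thm:main}. Let $y>0$ and $\kappa\in[0,1]$, with $\kappa<1$ if $c=0$. Then \eqref{eq:deq} has at most one solution, and a solution is locally exponentially stable for $\dot z=\kappa F(z)+y-z$.

Suppose moreover that $F\in\mathcal S(p,\theta,c)$ with $p>1$, and that $F\le R\one$. Let $g'(t)=t^{-\gamma}$, where $\gamma=(\theta p-c)/(p-1)$, or $\gamma=\theta$ if $p=\infty$. For all small $\eta>0$, the entrywise iteration
\begin{equation}\label{eq:iter}
g(z^{+})=g(z)+\eta\,Z^{-c}\big(\kappa F(z)+y-z\big)
\end{equation}
is a strict contraction of the box $y\le z\le y+R\one$ in the metric $\|g(z)-g(z')\|_p$. It converges linearly to the solution.
\end{theorem}

For $(p,\theta,c)=(\infty,1,1)$ we have $g=\ln$, and the metric is Thompson's. This point is singled out by the goal of \cite{sittoni}, namely that no gain should be constrained.

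\begin{corollary}\label{cor:gain}
Suppose an architecture is closed under $F\mapsto D_1F(D_2\,\cdot)$ for all positive diagonal matrices $D_1,D_2$. Then it is well-posed if and only if it is contained in $\mathcal S(\infty,1,1)$.
\end{corollary}

The other points of the family give further models with unbounded weights.

\begin{example}\label{ex:hybrid}
Let $A\ge0$, let $B$ be arbitrary, and put
\[
F(z)=A^\top\tanh(Az)-B^\top\tanh(Bz)+|B|^\top\one .
\]
The last two terms have a nonnegative sum and a negative semidefinite Jacobian. Put $h=Az$. Cauchy--Schwarz gives $(Au)_k^2\le h_k\sum_iA_{ki}u_i^2/z_i$, and $h_k\tanh'(h_k)\le\tanh h_k$. Hence $u^\top F'(z)u\le\sum_iF_i(z)u_i^2/z_i$, that is, $F\in\mathcal S(2,0,1)$. So $z=F(z)+y$ has exactly one solution, however large $A$ and $B$ are, and \eqref{eq:iter} finds it with $g(t)=t^2/2$. This family lies in none of the first three classes of Table~\ref{tab:classes}. For the first two, take $B=0$ and $A$ large. For the third, take $A=0$, $B=(1,1,-1)$ and $z=(1,1,2)$.
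\end{example}

\section{Deep equilibrium models with constrained weights}

In practice the activation is fixed and the constraint is placed on the weights. A \emph{weight family} is a set $\mathcal W$ of real square matrices that contains the zero matrix of every size and is closed under convex combinations, permutation similarities and direct sums. From now on, $\sigma:\R\to\R$ is nondecreasing and acts entrywise, and its least Lipschitz constant is $L\in(0,\infty)$. This includes ReLU, SoftPlus, the sigmoid and $\tanh$.

\begin{theorem}\label{thm:weights}
For a weight family $\mathcal W$, the following are equivalent.
\begin{itemize}
\item[(a)] The equation $z=\sigma(\kappa Wz+b)$ has at most one solution for all $W\in\mathcal W$, all real vectors $b$ and all $\kappa\in[0,1)$.
\item[(b)] No $W\in\mathcal W$ has a real eigenvalue greater than $1/L$.
\item[(c)] There is one $p\in[1,\infty]$ such that $\nu_p(W)\le1/L$ for all $W\in\mathcal W$.
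\end{itemize}
If they hold, the solution in (a) exists, and forward-backward splitting with a small step converges to it linearly from every starting point.
\end{theorem}

The equivalence of (b) and (c) is a statement of pure matrix theory. If a criterion for the invertibility of $I-W$ defines a weight family, then it implies an $\ell_p$ logarithmic norm bound. Row dominance, column dominance and positive definiteness are the cases $p=\infty,1,2$.

\begin{remark}
Nothing similar holds for one matrix. Let $W=-3C$, where $C$ is the cyclic permutation of three neurons. Then $\det(I-DW)>0$ for all diagonal $D\ge0$, so $z=\tanh(Wz+b)$ has at most one solution. But $W$ has eigenvalues with real part $3/2$, so the solution for $b=0$ is unstable.
\end{remark}

\begin{corollary}\label{cor:hard}
The maximal weight families satisfying (a) are exactly the sets $\{W:\nu_p(W)\le1/L\}$, $p\in[1,\infty]$. Normalize $L=1$. Membership can be decided in polynomial time for $p\in\{1,2,\infty\}$. For every other rational $p$ it cannot, unless $\mathrm P=\mathrm{NP}$.
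\end{corollary}

The three tractable cases are the constraint of \cite{winston}, the unweighted constraint of \cite{jafarpour}, and the transpose of the latter.

\section{Subhomogeneous activation functions and the weights they allow}

Assume now that $\sigma\ge0$, and consider the model $z=\sigma(Wz)+y$ of \cite{sittoni}. It has no inner bias and its injection is positive, so it might tolerate more weights than Theorem~\ref{thm:weights} allows. We call $\mathcal W$ \emph{well-posed for $\sigma$} if $z\mapsto\sigma(Wz)$ is well-posed for every $W\in\mathcal W$. When both signs occur, nothing is gained, whatever the shape of $\sigma$.

\begin{theorem}\label{thm:signed}
Suppose that some member of the weight family $\mathcal W$ has a positive off-diagonal entry and some member has a negative one. Then $\mathcal W$ is well-posed for $\sigma$ if and only if there is one $p\in[1,\infty]$ with $\nu_p(W)\le1/L$ for all $W\in\mathcal W$.
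\end{theorem}

In particular, adding a positive constant to $\sigma$ never makes such a family well-posed. The benefit of subhomogeneity appears for weights of one sign. We call a weight family a \emph{cone} if it is closed under positive multiples, so that it puts no bound on the size of the weights.

\begin{theorem}\label{thm:cones}
Let $\sigma$ be $C^1$ and satisfy $|h|\,\sigma'(h)\le\sigma(h)$ on $\R$, as $\tanh+1.2$ does. A cone $\mathcal W$ is well-posed for $\sigma$ if and only if it is contained in one of the following:
\begin{itemize}
\item[(i)] the matrices with nonnegative off-diagonal entries;
\item[(ii)] the matrices with nonpositive entries;
\item[(iii)] the matrices with $\nu_p(W)\le0$, for one fixed $p\in[1,\infty]$.
\end{itemize}
Conversely, if (i) and (ii) are well-posed for a $C^1$ activation $\sigma$, then $|h|\,\sigma'(h)\le\sigma(h)$ on $\R$.
\end{theorem}

\section{Conclusions}

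We have determined the maximal convex, symmetric and width-independent conditions for uniqueness in DEQs. Monotone operator theory, $\ell_\infty$ contraction and nonlinear Perron--Frobenius theory belong to one family, and a condition outside our list must give up one of the axioms.

The results do not classify nonconvex constraints, such as those with a learned diagonal metric. Nor do they cover constraints specific to convolutions or to global normalization. For the model of Section~5, families with one off-diagonal sign that are not cones remain unclassified. For $\mathcal S(1,\theta,c)$ and $\mathcal T_\pm(c)$ we proved uniqueness and local stability, but not global convergence of an iteration.

\appendix
\section{Proofs}\label{app}

\subsection{Merging neurons}

A \emph{labelling} is a surjection $\ell:\{1,\dots,n\}\to\{1,\dots,k\}$. We identify it with the $n\times k$ matrix $E$ given by $(E\zeta)_i=\zeta_{\ell(i)}$, and write $n_a=|\ell^{-1}(a)|$. A \emph{dilution} is a matrix $T=\Diag(t)$ with $0\le t_a\le1/n_a$. It is \emph{rational} if every $t_a$ is a positive rational. Rational dilutions are dense among all dilutions.

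\begin{lemma}\label{lem:merge}
Let $\mathcal F$ be an architecture, or a weight family viewed as a set of linear maps. For every $F\in\mathcal F$, labelling $E$ and rational dilution $T$, there are $\bar F\in\mathcal F$ and a labelling $\bar E$ such that
\[
\bar F(\bar E\zeta)=\bar E\,TE^\top F(E\zeta)\qquad\text{for all }\zeta.
\]
\end{lemma}

\begin{proof}
Write $t_a=m/N_a$ with positive integers $m$ and $N_a\ge mn_a$. Form the direct sum of $m$ labelled copies of $F$ and, for each $a$, of $N_a-mn_a$ zero maps of width one with label $a$. Let $\bar E$ be the resulting labelling. Let $\bar F$ be the average of all relabellings of this sum by permutations that preserve labels. These permutations fix $\bar E\zeta$. So each entry of $\bar F(\bar E\zeta)$ with label $a$ is the mean output of the $N_a$ neurons with that label, which is $m(E^\top F(E\zeta))_a/N_a$.
\end{proof}

Since $\bar E$ is injective, distinct equilibria of the merged map lift to distinct equilibria of $\bar F$. For matrices the lemma reads $\bar W\bar E=\bar EV$ with $V=TE^\top WE$. Since $\sigma(\bar Ex)=\bar E\sigma(x)$, the same lifting applies to networks with weights $V$ and $\bar W$.

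We use two standard properties of the Brouwer degree. It is invariant under homotopies with no zero on the boundary. At a zero where the map is differentiable with invertible derivative, the local degree is the sign of the determinant.

\begin{lemma}\label{lem:orient}
Let $G$ be a locally uniform limit of well-posed maps $G_m$. If $G(z)<z$ and $G$ is differentiable at $z$, then $\det(I-G'(z))\ge0$.
\end{lemma}

\begin{proof}
Suppose the determinant is negative, and put $H=\mathrm{id}-G$. On a small closed ball $B$ around $z$, the map $H$ is positive and $H-H(z)$ has degree $-1$. Both properties persist for $H_\kappa=\mathrm{id}-\kappa G_m$ when $m$ is large and $\kappa<1$ is close to $1$. For $0\le s\le\kappa$ we have $H_s\ge H_\kappa>0$ on $B$, so well-posedness of $G_m$ makes $H_s$ injective on $B$. Thus $H_s-H_s(z)$ has no zero on $\partial B$. At $s=0$ its degree is $+1$, a contradiction.
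\end{proof}

\subsection{A duality lemma}

A \emph{sample} is a finite nonempty family $S=(\tau_i,r_i)_{i\in I}$ of \emph{positions} $\tau_i\in\mathbb Q^2$ and \emph{payoffs} $r_i\in\R^2$. Positions may repeat. A \emph{translate} of $S$ adds one rational vector to all positions. A sample is \emph{positive} if, at every occupied position, the sum of the payoffs there is entrywise positive. For $\xi\in\R^2$ put
\[
\pi_i(\xi)=\frac{e^{\xi\cdot\tau_i}}{\sum_je^{\xi\cdot\tau_j}},\qquad\langle S\rangle_\xi=\sum_i\pi_i(\xi)\,r_i .
\]

\begin{lemma}\label{lem:duality}
Suppose that no finite nonempty disjoint union of translates of the samples $S_1,\dots,S_N$, with repetitions allowed, is positive. Then for every $\varepsilon>0$ there are $\xi\in\R^2$ and a probability vector $\lambda\in\R^2$ such that $\lambda\cdot\langle S_l\rangle_\xi\le\varepsilon$ for all $l$.
\end{lemma}

\begin{proof}
\emph{Step 1: common positions.} Replace $S_l=(\tau^l_i,r^l_i)_{i\in I_l}$ by the sample indexed by $I=I_1\times\dots\times I_N$, with positions $\tau^1_{i_1}+\dots+\tau^N_{i_N}$ and payoffs $r^l_{i_l}$. This is a union of translates of $S_l$, and it has the same averages $\langle\cdot\rangle_\xi$. So we may assume that $S_l=(\tau_i,r^l_i)_{i\in I}$, with positions independent of $l$.

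Let $\Delta$ be the simplex of probability vectors on $I$, and let $\Pi\subseteq\Delta$ be the closure of $\{\pi(\xi):\xi\in\R^2\}$. For a word $w\in I^m$, write $\tau(w)=\sum_j\tau_{w_j}$ and $\pi^w=\prod_j\pi_{w_j}$. Let $f(w)\in\Delta$ be its vector of letter frequencies. Write $v\sim v'$ if the words $v,v'$ have equal length and $\tau(v)=\tau(v')$.

\emph{Step 2: equations for $\Pi$.} We claim that $\pi\in\Delta$ lies in $\Pi$ if and only if
\begin{equation}\label{eq:binomial}
\pi^v=\pi^{v'}\qquad\text{whenever }v\sim v'.
\end{equation}
Every $\pi(\xi)$ satisfies \eqref{eq:binomial}, and hence so does every point of $\Pi$. Conversely, let $\pi$ satisfy \eqref{eq:binomial} and put $\bar\tau=\sum_i\pi_i\tau_i$. The smooth function $\xi\mapsto\ln\sum_ie^{\xi\cdot(\tau_i-\bar\tau)}$ is nonnegative. Its gradient $\sum_i\pi_i(\xi)\tau_i-\bar\tau$ therefore takes arbitrarily small values. By compactness, some $\tilde\pi\in\Pi$ has mean position $\bar\tau$.

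Suppose $\pi\ne\tilde\pi$. The difference solves the rational linear system $\sum_ix_i=0$, $\sum_ix_i\tau_i=0$. Rational solutions are dense among the solutions with the same zero entries. So there is an integer solution $x$ with the same sign pattern as $\pi-\tilde\pi$. Its positive and negative parts are the letter counts of nonempty words $v\sim v'$. Then $\pi^v>\tilde\pi^v=\tilde\pi^{v'}>\pi^{v'}$, which contradicts \eqref{eq:binomial}. Hence $\pi=\tilde\pi\in\Pi$.

\emph{Step 3: a continuous choice of samples.} Suppose the conclusion fails for some $\varepsilon$. By continuity and the minimax theorem, for each $\pi\in\Pi$ there is a probability vector $q\in\R^N$ with $\sum_{l,i}q_l\pi_ir^l_i\ge\varepsilon\one$. For fixed $q$, this sum stays positive in a neighbourhood of $\pi$. A partition of unity gives a continuous $q:\Delta\to\R^N_+$ such that
\[
\Phi(\pi):=\sum_{l,i}q_l(\pi)\,\pi_i\,r_i^l>0\qquad\text{for all }\pi\in\Pi .
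\]
Since $\Pi$ is compact, we may add a small constant to $q$ and assume $q>0$.

\emph{Step 4: a positive union.} Fix $m\geq 2$. For each $l$ and each word $w'\in I^{m-1}$, take the translate of $S_l$ by $\tau(w')$, with real multiplicity $q_l(f(w'))$. The occupied positions are the points $s=\tau(w)$ with $w\in I^m$. Given such an $s$, let $w$ be uniformly distributed on $\{w\in I^m:\tau(w)=s\}$. The total payoff at $s$, divided by the size of this set, is
\begin{equation}\label{eq:total}
\mathbb E\sum_lq_l\big(f(w_1\cdots w_{m-1})\big)\,r^l_{w_m}=\mathbb E\,\Phi(f(w))+o(1)
\end{equation}
as $m\to\infty$, uniformly in $s$. Here we used the uniform continuity of $q$, and the fact that $w_m$ has conditional distribution $f(w)$ given $f(w)$.

Consider any sequence of pairs $(m,s)$ with $m\to\infty$ along which the law of $f(w)$ converges weakly to a measure $\rho$ on $\Delta$. Given $f(w)$, the letters of $w$ are drawn without replacement. So the probability that $w$ begins with a fixed word $v$ tends to $\int\pi^v\,d\rho$. Equivalent prefixes are equally likely, because exchanging them preserves $\tau(w)$. If $v\sim v'$, then $vv\sim vv'\sim v'v'$, and therefore
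\[
\int(\pi^v-\pi^{v'})^2\,d\rho=0 .
\]
There are countably many pairs of words, so Step 2 shows that $\rho$ is supported on $\Pi$. Thus \eqref{eq:total} tends to $\int\Phi\,d\rho>0$.

Every sequence of laws on $\Delta$ has a weakly convergent subsequence. It follows that, for all large $m$, the total payoff is positive at every occupied position. Fix such an $m$. Approximate the finitely many multiplicities by positive rationals and clear denominators. This gives a positive union of translates, contrary to the hypothesis.
\end{proof}

\subsection{From determinants to logarithmic norms}

A \emph{field} of width $n$ is a pair of continuous maps $J:\R^n_{++}\to\R^{n\times n}$ and $\beta:\R^n_{++}\to\R^n$. For a layer, these will be $F'$ and $\one-F(z)/z$.

\begin{proposition}\label{prop:core}
Let $\mathcal J$ be a set of fields that contains the constant field $(0,1)$ of width one, and is closed under direct sums and under $(J,\beta)\mapsto(J(\cdot/s),\beta(\cdot/s))$ for $s>0$. Suppose that
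\begin{equation}\label{eq:det}
\det\big(I-TE^\top J(E\zeta)E\big)\ge0
\end{equation}
for all $(J,\beta)\in\mathcal J$, all labellings $E$, all $\zeta>0$, and all dilutions $T$ such that $t_a=0$ whenever $(E^\top\beta(E\zeta))_a\le0$. Then there is $c\in[0,1]$ for which the matrices $M(z)=J(z)-I+c\Diag(\beta(z))$ satisfy one of the following.
\begin{itemize}
\item[(i)] There are $p\in[1,\infty]$ and $\theta\in\R$ such that $\nu_p(Z^{-\theta}M(z)Z^\theta)\le0$ for all fields in $\mathcal J$ and all $z$.
\item[(ii)] There is a sign such that, for all fields in $\mathcal J$ and all $z$, we have $M(z)_{ii}\le0$, and $M(z)_{ij}=0$ whenever $j\ne i$ and $\pm(z_i-z_j)\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
To a field, a point $z>0$ and a vector $u\neq0$, associate the family
\[
\tau_i=(\ln z_i,\ \ln|u_i|),\qquad r_i=\Big(\frac{(J(z)u)_i}{u_i}-1,\ \beta_i(z)\Big),\qquad i\in\supp u .
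\]
It is a sample whenever the positions are rational. These samples are closed under translation, by rescaling $z$ and $u$. They are closed under disjoint union, by taking direct sums.

\emph{Step 1: none of these samples is positive.} Suppose that one is. Replace the field by its direct sum with itself, $z$ by $(z,z)$ and $u$ by $(u,-u)$. Label each neuron by the pair $(z_i,u_i)$, so that $z=E\zeta$ and $u=Ev$. The payoffs do not change when $u$ changes sign. Hence the neurons with a given label $a\in\supp v$ carry exactly the payoffs at one position of the original sample. With $K=E^\top J(z)E$, positivity gives
\[
(Kv)_a/v_a>n_a\quad\text{and}\quad(E^\top\beta(z))_a>0\qquad\text{for }a\in\supp v .
\]
Consider $\varphi(t)=\det(I-\Diag(t)K)$ on the box $\prod_{a\in\supp v}[0,1/n_a]$, with the other entries of $t$ equal to zero. By \eqref{eq:det}, $\varphi\ge0$ on this box, and $\varphi(0)=1$. Since $\varphi$ is affine in each variable, its value at an interior point is an average of its values at all vertices, with positive weights. So $\varphi>0$ in the interior. But the interior point $t_a=v_a/(Kv)_a$ satisfies $\Diag(t)Kv=v$, which gives $\varphi(t)=0$. This is a contradiction.

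\emph{Step 2: one weight for all samples.} Apply Lemma~\ref{lem:duality} to every finite set of these samples and every $\varepsilon$. This gives a net $(\xi_\alpha,\lambda_\alpha)$ with $\limsup_\alpha\lambda_\alpha\cdot\langle S\rangle_{\xi_\alpha}\le0$ for each sample $S$. Pass to a subnet on which $\lambda_\alpha\to\lambda$ and one of the following holds:
\[
\text{(F)}\quad\xi_\alpha\to\xi;\qquad\qquad\text{(I)}\quad\|\xi_\alpha\|_2\to\infty\ \text{ and }\ \xi_\alpha/\|\xi_\alpha\|_2\to\xi .
\]
The field $(0,1)$ has payoff $(-1,1)$. Hence $\lambda_2\le\lambda_1$, and $c=\lambda_2/\lambda_1$ lies in $[0,1]$. Note that $\lambda\cdot r_i=\lambda_1(Mu)_i/u_i$, where $M=M(z)$.

Put $\omega_i=z_i^{\xi_1}|u_i|^{\xi_2}$ for $i\in\supp u$. In the limit we obtain
\begin{align}
\text{in case (F):}&\quad\textstyle\sum_{i\in\supp u}\omega_i\,(Mu)_i/u_i\le0;\label{eq:F}\\
\text{in case (I):}&\quad(Mu)_i/u_i\le0\ \text{ whenever $i$ is the unique maximizer of }\omega.\label{eq:I}
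\end{align}
By continuity at fixed support, these statements extend from rational positions to all $z>0$ and $u\ne0$. Taking $u=e_i$ gives $M_{ii}\le0$ in both cases.

\emph{Step 3: identifying the class.} If $\xi_2>0$, put $\theta=-\xi_1/\xi_2$ and $u=Z^\theta v$. Then $\omega_i=|v_i|^{\xi_2}$ and $(Mu)_i/u_i=(Z^{-\theta}MZ^\theta v)_i/v_i$. There are five cases.
\begin{itemize}
\item (F) with $\xi_2\ge1$. By \eqref{eq:lognorm}, inequality \eqref{eq:F} gives (i) with $p=\xi_2$.
\item (I) with $\xi_2>0$. Take $v_i=1$ and $v_j=s\sgn M_{ij}$ for $j\ne i$, and let $s\uparrow1$. Then \eqref{eq:I} gives (i) with $p=\infty$.
\item (F) with $\xi_2<1$. Suppose $M_{ij}\ne0$ for some $j\ne i$. Take $u=e_j+se_i$, and let $s\to0$ with the sign of $M_{ij}$. The $i$-th term of \eqref{eq:F} is $z_i^{\xi_1}|s|^{\xi_2}(M_{ii}+M_{ij}/s)$, which tends to $+\infty$. The other term stays bounded, a contradiction. So every $M$ is diagonal, and (i) holds for all $p$ and $\theta$.
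\item (I) with $\xi_2<0$. For $u=e_j+se_i$ and all small $s\ne0$, the maximizer is $i$. So $M_{ii}+M_{ij}/s\le0$, which forces $M_{ij}=0$. Again (i) holds.
\item (I) with $\xi_2=0$. Here $\xi_1=\pm1$, and for the same $u$ the maximizer is $i$ whenever $\xi_1(z_i-z_j)>0$. So $M_{ij}=0$ at these points, and by continuity also when $z_i=z_j$. This is (ii).\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs for Section 3}

We shall use the following consequence of \eqref{eq:lognorm} and H\"older's inequality. For a rectangular matrix $B$,
\begin{equation}\label{eq:block}
\nu_p\begin{pmatrix}0&B\\0&0\end{pmatrix}=k_p\|B\|_p,\qquad k_p=\Big(\frac1p\Big)^{1/p}\Big(1-\frac1p\Big)^{1-1/p},\qquad k_1=k_\infty=1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The solutions of \eqref{eq:deq} are the zeros of $H(z)=Z^{-c}(z-\kappa F(z)-y)$. Differentiation gives $H'(z)=Z^{-c}A(z)$, where
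\[
A(z)=(1-c)I-\kappa D_cF(z)+c\Diag(y/z).
\]
Put $\delta(z)=(1-c)(1-\kappa)+c\min_iy_i/z_i>0$. If $F\in\mathcal S(p,\theta,c)$, then $\tilde A=Z^{-\theta}AZ^\theta$ satisfies $\nu_p(-\tilde A)\le-\delta(z)$. If $F\in\mathcal T_\pm(c)$, sorting the entries of $z$ makes $A$ triangular, with diagonal at least $\delta(z)$. In both cases, all eigenvalues of all principal submatrices of $A$ have positive real part. So all principal minors of $H'(z)$ are positive.

By the Gale--Nikaid\^o theorem \cite{gale}, a differentiable map on a closed box is injective if all principal minors of its Jacobian are positive throughout the box. Any two points of $\R^n_{++}$ lie in such a box, so $H$ has at most one zero. At a zero, $A(z)=I-\kappa F'(z)$, which gives local exponential stability.

For the second part, use the coordinates $x=g(z)$. The iteration is $x\mapsto x-\eta H$, and the Jacobian of $H$ with respect to $x$ is $Q=Z^{\theta-c}\tilde AZ^{\gamma-\theta}$. If $p=\infty$, then $Q$ is a positive row scaling of $\tilde A$, so $\nu_\infty(-Q)<0$. If $1<p<\infty$, then $Q=D^{p-1}\tilde AD$ with $D=Z^{\gamma-\theta}$. Setting $v=Du$ gives
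\[
\sum_i|u_i|^p\frac{(Qu)_i}{u_i}=\sum_i|v_i|^p\frac{(\tilde Av)_i}{v_i}\ge\delta(z)\,\|Du\|_p^p ,
\]
so again $\nu_p(-Q)<0$.

The quotient $(\|I-\eta Q\|_p-1)/\eta$ decreases to $\nu_p(-Q)$ as $\eta\downarrow0$. By Dini's theorem the convergence is uniform on the compact box. Hence $\sup\|I-\eta Q\|_p<1$ for small $\eta$. The box is also a box in the coordinates $x$, so the iteration strictly contracts distances. Finally, $H_i\le0$ on the face $z_i=y_i$ and $H_i\ge0$ on the face $z_i=y_i+R$. For small $\eta$ the function $x_i-\eta H_i$ increases with $x_i$, so the box is invariant. Banach's theorem concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} The matrix $D_cF$ is linear in $F$, and a change of units only rescales its argument. With the properties of $\nu_p$ listed after \eqref{eq:lognorm}, this shows that each class is an architecture. Each is well-posed by Theorem~\ref{thm:conv}.

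\emph{Necessity.} Let $\mathcal F$ be a well-posed architecture, and consider the fields $(J,\beta)=(F',\one-F(z)/z)$ for $F\in\mathcal F$. They have the closure properties required in Proposition~\ref{prop:core}. Let $E,\zeta,T$ be as in \eqref{eq:det}, and put $G=TE^\top F(E\,\cdot)$. By Lemma~\ref{lem:merge}, $G$ is a locally uniform limit of well-posed maps. Moreover,
\[
G(\zeta)_a=t_a\big(n_a-(E^\top\beta(E\zeta))_a\big)\,\zeta_a<\zeta_a\qquad\text{for all }a .
\]
So Lemma~\ref{lem:orient} gives \eqref{eq:det}. Since $M(z)=D_cF(z)-(1-c)I$, the two conclusions of Proposition~\ref{prop:core} say that $\mathcal F\subseteq\mathcal S(p,\theta,c)$ or $\mathcal F\subseteq\mathcal T_\pm(c)$.

\emph{No class contains another.} Suppose that a point $z_0>0$, a value $v>0$ and a Jacobian $J$ satisfy the defining inequality of $\mathcal S(p,\theta,c)$ strictly. We show that they are realized by a member of that class. Take a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
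\[
\chi(z)=\psi\big(\varepsilon\ln(\|z-z_0\|_2/\varepsilon)\big),\qquad F(z)=v+\chi(z)\,J(z-z_0),
\]
with $\chi(z_0)=1$. Then $F(z_0)=v$ and $F'(z_0)=J$. Within distance $\varepsilon$ of $z_0$ we have $F=v+O(\varepsilon)$ and $F'=\chi J+O(\varepsilon)$, and elsewhere $F=v$. The strict inequality holds for the Jacobians $J$ and $0$, and hence on the segment between them. So $F\in\mathcal S(p,\theta,c)$ for small $\varepsilon$.

Now suppose that one class is contained in another, whose parameters we mark with primes. At width one, every class is defined by $J\le1-c+c\,v/z_0$. As $v/z_0$ ranges over $(0,\infty)$, the inclusion forces $c=c'$.

If both classes are of type $\mathcal S$, take $v=z_0$. Then $\nu_p(Z_0^{-\theta}JZ_0^\theta)<1$ must imply $\nu_{p'}(Z_0^{-\theta'}JZ_0^{\theta'})\le1$. Applying \eqref{eq:block} with scalar $B$ and arbitrary $z_0$ gives $\theta=\theta'$. Next take $z_0=\one$, and let $B$ be a multiple of a column or a row of $n$ ones. These have norms $n^{1/p}$ and $n^{1-1/p}$, so letting $n\to\infty$ gives $p=p'$.

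No class $\mathcal S$ lies in a class $\mathcal T_\pm$, since members of the latter have a diagonal Jacobian at $\one$. Conversely, take width two and a point $z_0$ with $\pm(z_{0,1}-z_{0,2})<0$. The same cutoff realizes $J=se_1e_2^\top$ in $\mathcal T_\pm(c)$ for every $s$. For large $s$, this layer lies neither in the given class $\mathcal S$ nor in $\mathcal T_\mp(c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, that theorem gives $p$ and $c$ with $\nu_p(D_cG(\one))\le1-c$ for all members $G$. This includes the classes $\mathcal T_\pm(c)$, for which $D_cG(\one)$ is diagonal. Fix a member $F$, a point $z$ and an index $i$. Apply the bound to $G=DF(Z\,\cdot)$ with $D=I+se_ie_i^\top$, divide by $s$, and let $s\to\infty$. We get $\nu_p(N)\le0$, where $N$ is the matrix $F'(z)Z-c\Diag(F(z))$ with all rows but the $i$-th set to zero.

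If $p<\infty$, then \eqref{eq:lognorm} forces $N_{ij}=0$ for $j\ne i$ and $N_{ii}\le0$. So for every $p$ we have $N_{ii}+\sum_{j\ne i}|N_{ij}|\le0$. Since $cF_i\le F_i$, this gives the condition for $\mathcal S(\infty,1,1)$.
\end{proof}

\subsection{Proofs for Sections 4 and 5}

Suppose that a weight family $\mathcal W$ satisfies
\begin{equation}\label{eq:lindet}
\det(I-LV)\ge0\qquad\text{for all }V=TE^\top WE,\ \ W\in\mathcal W,
\end{equation}
where $E$ ranges over labellings and $T$ over dilutions. Apply Proposition~\ref{prop:core} to the constant fields $(LW,\one)$ and evaluate at $z=\one$. In case (i) we get $\nu_p(LW)\le1-c\le1$. In case (ii), $LW$ is diagonal with entries at most $1$. So \eqref{eq:lindet} implies condition (c) of Theorem~\ref{thm:weights}. By continuity, it suffices to check \eqref{eq:lindet} on a dense set of dilutions.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
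Clearly (c) implies (b). Let $V$ be as in \eqref{eq:lindet}, with $T$ rational.

Assume (b). By Lemma~\ref{lem:merge}, every eigenvalue of $V$ is an eigenvalue of a member of $\mathcal W$. So $\det(I-\kappa LV)\ne0$ for $\kappa\in[0,1)$. This gives \eqref{eq:lindet}, and hence (c).

Assume (a). By Lemma~\ref{lem:merge}, the equation $\zeta=\sigma(\kappa V\zeta+b)$ has at most one solution. It follows that $H_\kappa(x)=x-\kappa V\sigma(x)$ is injective for $\kappa\in[0,1)$. Indeed, if $H_\kappa(x)=H_\kappa(x')=b$, then $\sigma(x)$ and $\sigma(x')$ both solve that equation. So they are equal, and $x=x'$. By homotopy to $H_0=\mathrm{id}$, every local degree of $H_\kappa$ is $+1$. At $x=h\one$, where $\sigma$ is differentiable at $h$, this gives $\det(I-\kappa\sigma'(h)V)\ge0$. The supremum of $\sigma'$ over such points is $L$. So \eqref{eq:lindet} holds, and hence (c).

Assume (c). We use the splitting of \cite{winston,davydov}. After rescaling $\sigma$, $W$ and $z$, we may take $L=1$. For $\eta\in(0,1]$ and $x\in\R$, let $\sigma_\eta(x)$ be the solution $t$ of $t=\sigma(t+(x-t)/\eta)$. It exists and is unique, because the right side is continuous and nonincreasing in $t$. Each difference quotient of $\sigma_\eta$ has the form $d/(d+\eta(1-d))$ with $d\in[0,1]$, so $\sigma_\eta$ is $1$-Lipschitz. The solutions in (a) are exactly the fixed points of the forward-backward map
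\[
z\mapsto\sigma_\eta\big(z+\eta(\kappa Wz+b-z)\big).
\]
Since $\nu_p(\kappa W-I)<0$, this map is a strict $\ell_p$ contraction for small $\eta$. This proves (a) and the final assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
The listed sets are weight families. They are pairwise incomparable, by \eqref{eq:block} applied to rows and columns of ones. So they are the maximal ones, by Theorem~\ref{thm:weights}. For $p=1,\infty$, membership is a condition on column or row sums. For $p=2$ it is positive semidefiniteness of $2I-W-W^\top$.

Now let $p\in(1,\infty)\setminus\{2\}$ be rational. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\|B\|_p$ for $B\in\{-1,0,1\}^{n\times n}$ to relative error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ \cite[Theorem~1.1]{hendrickx}. By \eqref{eq:block}, a polynomial-time membership test and bisection would give such an algorithm.
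\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
For $\kappa>0$, the substitution $z=\kappa x+y$ turns $z=\kappa\sigma(Wz)+y$ into $x=\sigma(\kappa Wx+Wy)$. So sufficiency follows from Theorem~\ref{thm:weights}.

For necessity we verify \eqref{eq:lindet} when $0<t_a<1/n_a$ for all $a$. The idea is to supply a bias through auxiliary neurons. After relabelling, there are $W^+,W^-\in\mathcal W$ with $W^+_{12}>0>W^-_{12}$. Form the direct sum of $m$ labelled copies of $W$ and, for each label $a$, of one copy of $W^+$ and one of $W^-$. In these two copies, give the first neuron the label $a$, and give every other neuron a new label of its own. Use the dilution $t_a/m$ on the old labels and $0$ on the new ones. This is allowed for large $m$, since then $t_a/m\le1/(mn_a+2)$. The merged matrix is
\[
\tilde V=\begin{pmatrix}V_m&C\\0&0\end{pmatrix},\qquad V_m=V+\frac{W^+_{11}+W^-_{11}}{m}\,T .
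\]
The rows of $C$ have disjoint supports, and each has entries of both signs. By Lemma~\ref{lem:merge}, $G=\sigma(\tilde V\,\cdot)$ is a locally uniform limit of well-posed maps.

Let $\sigma$ be differentiable at $h$. Start with any $\zeta$ whose entries exceed both $\sigma(h)$ and $\sigma(0)$. By increasing one auxiliary coordinate for each row of $C$, we can arrange that $(\tilde V\zeta)_a=h$ for every old label $a$. The other components of $G$ are identically $\sigma(0)$. Thus $G(\zeta)<\zeta$ and $G'(\zeta)=\sigma'(h)\tilde V$. Lemma~\ref{lem:orient} gives $\det(I-\sigma'(h)V_m)\ge0$. Letting $m\to\infty$ and $\sigma'(h)\to L$ proves \eqref{eq:lindet}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
In cases (i) and (ii), $h=Wz$ satisfies $W_{ii}z_i+\sum_{j\ne i}|W_{ij}|z_j\le|h_i|$. Multiplying by $\sigma'(h_i)$ shows that $\sigma(W\,\cdot)\in\mathcal S(\infty,1,1)$, so this layer is well-posed. Case (iii) is well-posed by the substitution in the previous proof.

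Now let $\mathcal W$ be a well-posed cone contained in neither (i) nor (ii). After relabelling, some $W^-\in\mathcal W$ has $W^-_{12}<0$, and some $W\in\mathcal W$ has a positive entry. If this entry is off the diagonal, Theorem~\ref{thm:signed} gives $\nu_p\le1/L$ on $\mathcal W$. As $\mathcal W$ is a cone, (iii) follows.

Otherwise we may assume $W_{11}>0$, and we derive a contradiction. Choose $h$ with $\sigma'(h)>0$. In $(sW)\oplus W^-$, merge the first neurons of the two summands with dilution $1/2$. Give all other neurons their own labels and dilution $0$. The merged matrix $\tilde V$ has one nonzero row. This row has a negative entry, and its diagonal entry $d=(sW_{11}+W^-_{11})/2$ exceeds $1/\sigma'(h)$ for large $s$. Since the row has both signs, there is a $\zeta$ with all entries above $\sigma(h)$ and $\sigma(0)$ at which it takes the value $h$. Then $G=\sigma(\tilde V\,\cdot)$ satisfies $G(\zeta)<\zeta$ and $\det(I-G'(\zeta))=1-\sigma'(h)d<0$. This contradicts Lemmas~\ref{lem:merge} and~\ref{lem:orient}.

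For the last assertion, suppose that $|h|\,\sigma'(h)>s>\sigma(h)$ for some $h$ and $s$. The matrix $W=\frac hs\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$ belongs to (i) or (ii). At $z=s\one$ we have $\sigma(Wz)<z$ and $\det(I-\sigma'(h)W)=1-(h\sigma'(h)/s)^2<0$. By Lemma~\ref{lem:orient}, $\sigma(W\,\cdot)$ is not well-posed.
\end{proof}

\end{document}
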